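\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,mathtools,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\CC{\mathcal{C}}
\def\FF{\mathcal{F}}
\def\JJ{\mathcal{J}}
\def\Safe{\mathcal{S}}
\def\e{\varepsilon}
\def\tran{\mathsf{T}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Memory capacity near a random initialization]{Memory capacity of threshold networks\\ near a random initialization}
\author{Claude}
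\date{Autonomous unpublished manuscript}

\begin{abstract}
A deep network of threshold neurons can memorize about as many labels as it has connections, if its weights are designed for the purpose. We show that no design is needed. Take a network with $L$ layers of width $m$, both at least polylogarithmic, with Gaussian weights and zero biases, and take any $K \le Lm^2/\mathrm{polylog}$ separated points. With high probability, a random perturbation of the weights of relative size $\mathrm{polylog}/(Lm)$ produces \emph{every one} of the $2^K$ labelings with probability at least $(1-o(1))2^{-K}$. The number of points and the size of the perturbation are optimal up to logarithmic factors. The proof gives an online, gradient-free training rule that reaches this capacity in polynomial time and, for almost all labelings, approximately samples from the Bayesian posterior. It also shows that $K$ adaptive queries cannot tell a random network from a random function.
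\end{abstract}

\maketitle

\section{Introduction}

A neural network with $W$ connections can store about $W$ labels. This is an existence statement: for each labeling of the data, some choice of weights fits it. How rare are such weights? How far are they from a random initialization, and can a simple procedure find them? We answer these questions for deep threshold networks.

\subsection{Random architectures}
Consider a fully connected network with $n$ inputs, $L$ hidden layers of width $m$, and one output. Its weights form a list $G=(G_1,\ldots,G_{L+1})$ of matrices, where $G_1$ is $m\times n$, $G_{L+1}$ is $1\times m$, and the others are $m\times m$. On an input $x\in\R^n$ it computes
$$
h_0(x)=x,\qquad h_i(x)=m^{-1/2}\sign\big(G_ih_{i-1}(x)\big),\qquad F_G(x)=\sign\big(G_{L+1}h_L(x)\big).
$$
Here $\sign(z)=2\cdot\one_{\{z>0\}}-1$ acts on each coordinate, so this is a threshold network written in $\pm1$ notation. The factor $m^{-1/2}$ does not affect $F_G$; it makes the states $h_i(x)$ unit vectors. Throughout the paper, the entries of $G$ are independent $N(0,1)$ random variables, and
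$$
W:=Lm^2,\qquad \ell:=\log W.
$$
Thus $W$ is essentially the number of connections beyond the input layer.

\subsection{The share of a labeling}
Fix data points $x_1,\ldots,x_K$. The \emph{share} of a labeling $y\in\{-1,1\}^K$ is
$$
\P\big\{F_G(x_k)=y_k \text{ for all } k\big\},
$$
the relative volume of the weights that memorize $y$, in the sense of Gardner \cite{Gardner}. The classical capacity problem asks for the largest $K$ for which all shares are positive.

Since the shares sum to one, the smallest is at most $2^{-K}$. We ask when this bound is nearly attained, that is, when no labeling is harder to memorize than it would be for a table of independent coin tosses.

\subsection{Earlier work}
Baum \cite{Baum} asked whether multilayer threshold networks can store a number of labels proportional to their number of connections. They cannot do better by more than a logarithmic factor \cite{BH}. Vershynin \cite{V} proved a matching lower bound, up to logarithmic factors, for separated data and general layered architectures. Rajput et al.\ \cite{RSPK} improved the dependence on the separation exponentially.

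Both proofs are constructions. In \cite{V}, large biases make the hidden representations sparse and almost orthogonal, and a deep network is then assembled by stacking shallow ones. Vershynin points out that this does not resemble the outcome of training, that it leaves open the benefit of depth for trained networks, and that it is unclear whether large biases are needed. These remarks are our starting point.

Much less is known for random weights. One frozen random layer can make the data linearly separable \cite{DGJS,BRS}, but a readout that fits all labelings needs about $K$ neurons. For continuous activations, linearization at a random initialization gives memorization of random data with nearly $K$ parameters \cite{Daniely,MZ,BAM}. In these results one weight matrix carries all the labels, and the method does not apply to threshold networks, whose gradients vanish.

The closest result on shares is due to Das et al.\ \cite{DGKP}. They showed that in a deep random sign network of width $m$, all labelings have share at least $(1-o(1))2^{-K}$ for $K$ up to roughly $m^{1/4}$, and they asked whether such networks are hash functions. Their bound on $K$ does not grow with the depth. Related results for very wide networks are in \cite{MLS,DA}. The analogous problem for random reversible circuits goes back to Gowers \cite{Gowers}. Gretta, He and Pelecanos \cite{GHP} obtained nearly optimal bounds for it in total variation, by an argument that does not control individual outcomes.

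\subsection{Main result}
We assume that $W$ exceeds a certain absolute constant, that
\begin{equation}\label{eq: sizes}
L\ge \ell^4,\qquad m\ge \ell^{50},\qquad K\le W/\ell^{50},
\end{equation}
and that $x_1,\ldots,x_K\in\R^n$ are unit vectors satisfying\footnote{The function $F_G$ is odd, so the points must also be separated from each other's antipodes.}
\begin{equation}\label{eq: separation}
\|x_k\pm x_{k'}\|_2\ge \ell^2/m\qquad\text{for all } k\ne k'.
\end{equation}
The weights will be perturbed at the scale
$$
\rho:=\frac{\ell^3}{Lm}.
$$

\begin{theorem}[Every labeling gets its share]\label{thm: main}
Assume \eqref{eq: sizes} and \eqref{eq: separation}. Then for every $y\in\{-1,1\}^K$,
\begin{equation}\label{eq: global}
\P\big\{F_G(x_k)=y_k\text{ for all }k\big\}\ge\Big(1-\frac1W\Big)2^{-K}.
\end{equation}
Moreover, let $\Xi$ be an independent copy of $G$. With probability at least $1-1/W$, the weights $G$ are such that, simultaneously for all $y\in\{-1,1\}^K$,
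\begin{equation}\label{eq: local}
\P\big\{F_{G+\rho\Xi}(x_k)=y_k\text{ for all }k \;\big|\; G\big\}\ge\Big(1-\frac1W\Big)2^{-K}.
\end{equation}
\end{theorem}

Thus, up to logarithmic factors, the whole memory capacity of the architecture is present in a tiny neighborhood of a typical initialization. The range of $K$ grows from $m^{1/4}$ to nearly $Lm^2$, and the width may be as small as a power of $\log W$.

Inequality \eqref{eq: global} implies that the outputs are close to independent fair signs in total variation. It is much stronger than that: a total variation bound allows any prescribed labeling to have share zero, and it requires the inputs to be chosen in advance. The pointwise bound covers adaptive choices as well.

\begin{corollary}[Adaptive queries]\label{cor: adaptive}
Assume \eqref{eq: sizes}, and let $\mathcal X$ be any set of unit vectors that are pairwise separated as in \eqref{eq: separation}. No algorithm that makes $K$ adaptive queries in $\mathcal X$ can distinguish $F_G$ from a uniformly random function $\mathcal X\to\{-1,1\}$ with advantage greater than $1/W$, whatever its running time.
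\end{corollary}

\subsection{Training}\label{s: rule}
The weights promised by Theorem~\ref{thm: main} are easy to find. Put $r:=\lceil\ell^3\rceil$ and call the neurons in the hidden layers $r+1,\ldots,L-r$ \emph{plastic}. Only these will be trained. A plastic neuron $j$ with initial weight vector $g_j$ uses the weight vector $g_j+\rho\xi_j$ and keeps a subspace $E_j\subset\R^m$. At the start, $\xi_j=0$ and $E_j=\{0\}$. The examples $(x_k,y_k)$ are presented once, in order, and each is handled in two steps.
\begin{enumerate}[\quad 1.]
\item \emph{Attempt.} For every plastic neuron $j$, replace the component of $\xi_j$ in $E_j^\perp$ by a fresh standard normal vector in $E_j^\perp$. Repeat until the network outputs $y_k$ on $x_k$. Give up after $\ell^2$ attempts.
\item \emph{Protect.} If the input $u$ of a plastic neuron $j$ in the successful attempt satisfies $|\ip{g_j}{u}|\le\ell\rho$, replace $E_j$ by the span of $E_j$ and $u$.
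\end{enumerate}
This takes polynomial time. Flipping neurons that are close to their thresholds is an old heuristic, found in Madaline Rule~II \cite{WW} and in the least action algorithm \cite{MD}. Moving orthogonally to stored vectors is used in continual learning \cite{ZCCY} and in discrepancy theory \cite{LM}.

\begin{theorem}[Training]\label{thm: training}
Assume \eqref{eq: sizes} and \eqref{eq: separation}, and start the rule from the random weights $G$.
\begin{enumerate}[\quad (i)]
\item For any labels $y$, with probability at least $1-1/W$ the rule does not give up, the final network fits all $K$ labels, and no weight vector ends farther than $3\rho\sqrt m$ from its initial value.
\item Let the labels $y$ be independent fair signs, and let $\widehat G$ be the final weights with the plastic layers divided by $\sqrt{1+\rho^2}$. Then the law of $(y,\widehat G)$ is within total variation distance $1/W$ of the law of $\big((F_G(x_k))_{k\le K},\,G\big)$.
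\end{enumerate}
\end{theorem}

By part (ii), a network trained on random labels looks exactly like an untrained one, up to the error $1/W$. Also, on average over $y$, the law of $\widehat G$ given $y$ is within $2/W$ of the Bayesian posterior, which is the law of $G$ conditioned on fitting $y$.

\subsection{Can the result be improved?}\label{s: sharp}
The main parameters are optimal up to powers of $\ell$. If the data lie in a subspace of dimension $m$, then all labelings are realizable only if $K\lesssim W\log W$ \cite{BH}. A Gaussian perturbation at scale $\rho$ flips a given neuron on a given input with probability at most $\rho$, so \eqref{eq: local} requires $\rho\gtrsim1/(Lm)$. Two points at distance $o(1/m)$ are usually merged by the first layer.

No matching upper bound holds for all labelings. Suppose all the data lie within distance $c/\sqrt{\log K}$ of one point. Then each neuron of the first layer is constant on the data with probability at least $1/2$. So the two constant labelings have total share at least $2^{-m}$, which can be vastly larger than $2^{-K}$.

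\section{The method}

This section is an informal outline. The proofs begin in Section~\ref{s: decay}.

\subsection{Branching}
Follow one data point through the network. Among its $Lm$ pre-activations, about $\rho Lm=\ell^3$ lie within $\rho$ of zero. At these neurons the perturbation decides the output, and the subsequent layers amplify each flipped bit. So the point moves along a random branch of a tree with at least $\exp(c\ell^3)$ leaves. The last layers label the leaves in an almost uncorrelated way, and the output is almost a fair coin.

\subsection{Interference}
All points share the same perturbation. However, each neuron is near its threshold on only about $K\rho\ll m$ points. We show that random layers with zero biases \emph{enrich} the data in a strong sense: any $m/\mathrm{polylog}$ states taken from different trees are almost orthonormal. So the perturbation acts on these few points in a nearly independent way.

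Nearly independent is not enough. To multiply $K$ conditional probabilities, we need each to be $1/2+o(1/K)$, whereas the earlier examples can tilt every fork by $1/\mathrm{polylog}$. Arbitrary tilts of that size could bias the output by a comparable amount, as Santha and Vazirani showed \cite{SV}. Our tilts are not arbitrary. They depend analytically on fewer than $W^2$ parameters, so their effect is captured by a Taylor polynomial with $\exp(O(\ell^2))$ coefficients. This is far fewer than the number of leaves, and a second moment bound makes every coefficient negligible. As a result, the coin is fair for \emph{all} weak tilts at once.

\subsection{Conditioning}
We must also show that the tilts stay weak when we condition on prescribed labels, an event of probability about $2^{-K}$. A union bound cannot do this. Instead we use the uniform fairness a second time. The moment generating function of a tilt is computed by shifting the mean of a Gaussian vector, and such a shift is just another weak tilt. Hence conditioning on one more label hardly changes this moment generating function. The tilts therefore keep the tail bounds they had without any conditioning.

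\subsection{Further questions}
We treat only equal widths and polylogarithmic or larger depth, so Theorem~\ref{thm: main} does not contain the existence theorem of \cite{V}. We have not optimized the exponents in \eqref{eq: sizes}. Does \eqref{eq: global} hold up to $K\asymp W\log W$? Our proof also uses that the activation is odd, and it says nothing about ReLU networks. Finally, the training rule stores the subspaces $E_j$. It would be interesting to reach capacity with a rule that stores only the weights.

\subsection{Plan and notation}
Section~\ref{s: decay} studies two points passing through random layers. Section~\ref{s: branching} introduces the trees, Section~\ref{s: enrichment} proves enrichment, and Section~\ref{s: fairness} proves uniform fairness. In Section~\ref{s: memorization} we condition on the labels, and in Section~\ref{s: assembly} we deduce the main results.

From now on \eqref{eq: sizes} and \eqref{eq: separation} are in force and $W$ is sufficiently large. The letters $C,c$ denote positive absolute constants that may change from line to line. An event has \emph{overwhelming probability} if its probability is at least $1-e^{-c\ell^2}$. This property survives a union bound over $W^{C}$ events. Besides $r$ and $\rho$, we use the parameters
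$$
t:=\lceil20\ell^4\rceil,\qquad \kappa:=\ell^{-7},\qquad \delta:=\ell^{-19},
$$
and we let $s$ be the largest power of two not exceeding $m\ell^{-43}$. By \eqref{eq: sizes},
\begin{equation}\label{eq: parameters}
s\ge\ell^7/2,\qquad \ell\rho\le1/m,\qquad K\ell\rho\le 2s/\ell^3.
\end{equation}
We write $\CC:=m^{-1/2}\{-1,1\}^m$ for the set of hidden states, $\Psi$ for the standard normal distribution function, and $\|\cdot\|$ for the operator norm.

\section{Correlation decay}\label{s: decay}

A \emph{random layer} is a map $u\mapsto m^{-1/2}\sign(Au)$, where $A$ is a standard Gaussian matrix with $m$ rows. For unit vectors $u,v$ and a standard normal vector $g$, we have the classical identity
\begin{equation}\label{eq: arcsin}
\E\,\sign\ip gu\,\sign\ip gv=\mu(\ip uv),\qquad\text{where }\mu(q):=\frac2\pi\arcsin q.
\end{equation}
The two lemmas of this section are essentially due to Das et al.\ \cite{DGKP}. We include proofs in the form we need. Put $i_0:=\lceil\ell\rceil$.

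\begin{lemma}[Repulsion]\label{lem: repulsion}
Let $u,v$ be unit vectors with $\|u\pm v\|_2\ge\e$, where $1/m\le\e\le1$. With probability at least $1-2i_0e^{-cm\e}$, their images after $i_0$ independent random layers have inner product in $[-1/2,1/2]$.
\end{lemma}

\begin{proof}
Let $\alpha:=\frac1\pi\arccos|\ip uv|$, so that $\e/\pi\le\alpha\le1/2$. Apply one layer. Changing the sign of $v$ if needed, we may assume by \eqref{eq: arcsin} that each coordinate of the two images differs with probability $\alpha$. By Chernoff's inequality, with probability at least $1-2e^{-cm\alpha}$ the fraction $f$ of differing coordinates satisfies $|f-\alpha|\le0.1\alpha$. Then $\min(f,1-f)\ge0.9\alpha$, and the new value of $\alpha$ is
$$
\frac1\pi\arccos|1-2f|=\frac2\pi\arcsin\sqrt{\min(f,1-f)}\ge0.6\sqrt\alpha.
$$
The sequence $\alpha_0=\e/\pi$, $\alpha_{i+1}=0.6\sqrt{\alpha_i}$ is increasing and satisfies $\alpha_i\ge0.36\,\alpha_0^{2^{-i}}$. Since $\alpha_0\ge1/(\pi W)$, we get $\alpha_{i_0}\ge1/3$. A union bound over the layers gives the claim.
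\end{proof}

Let $T:\CC\to\{-1,1\}$ be the function computed by the last $r$ hidden layers and the output neuron, so that $F_G=T\circ h_{L-r}$.

\begin{lemma}[Decay]\label{lem: decay}
If $u,v\in\CC$ and $u\ne\pm v$, then $|\E T(u)T(v)|\le e^{-c\ell^3}$.
\end{lemma}

\begin{proof}
Let $q_i$ be the inner product of the images of $u,v$ after $i$ random layers. This is a Markov chain: $q_{i+1}$ is the average of $m$ independent signs with mean $\mu(q_i)$. Also $\E T(u)T(v)=\E\mu(q_r)=\E q_{r+1}$. By Lemma~\ref{lem: repulsion} with $\e=2/\sqrt m$, we have $|q_{i_0}|\le1/2$ except with probability $2i_0e^{-c\sqrt m}$.

Condition on such a value of $q_{i_0}$, and run two copies $q_i^\pm$ of the chain from $\pm|q_{i_0}|$. Since $\mu$ is increasing, we can couple them so that $q_i^+\ge q_i^-$. Since $\mu$ is odd, $q_i^-$ has the law of $-q_i^+$. It thus suffices to bound $d_i:=\E(q_i^+-q_i^-)=2\E q_i^+$.

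On $[-1/2,1/2]$ we have $|\mu|\le1/3$ and $\mu'\le3/4$. By Hoeffding's inequality, a copy leaves this interval in a given step with probability at most $2e^{-m/72}$. Hence $d_{i+1}\le\frac34d_i+8re^{-m/72}$ for $i_0\le i\le r$, and so
$$
0\le d_{r+1}\le(3/4)^{r-i_0}+32re^{-m/72}.
$$
As $r\ge\ell^3$ and $m\ge\ell^{50}$, the lemma follows.
\end{proof}

\section{Branching}\label{s: branching}

Let $\JJ$ be the set of plastic neurons, so $Lm/2\le|\JJ|\le Lm$. Consider a sequence of states $\tau=(\tau_r,\ldots,\tau_{L-r})$ in $\CC$. For a neuron $j\in\JJ$ in layer $i$, let $u_j(\tau):=\tau_{i-1}$ be its input, and let $\sigma_j(\tau)$ be the sign of its coordinate in $\tau_i$. The \emph{forks} of $\tau$ are the neurons in
$$
D(\tau):=\big\{j\in\JJ:\ |\ip{g_j}{u_j(\tau)}|\le\ell\rho\big\}.
$$
We call $\tau$ a \emph{path} of $x_k$ if $\tau_r=h_r(x_k)$ and $\sigma_j(\tau)=\sign\ip{g_j}{u_j(\tau)}$ for all $j\notin D(\tau)$. At a fork, both outputs are allowed. The set of paths depends on $G$ only.

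Given a perturbation $\xi=(\xi_j)_{j\in\JJ}$, the \emph{run} of $x_k$ is the path $\tau^k$ on which each fork $j$ outputs $\sign\ip{g_j+\rho\xi_j}{u_j(\tau^k)}$. Its label is
$$
Y_k:=T(\tau^k_{L-r}).
$$
A run ignores the perturbation outside the forks. Writing $G+\rho\xi$ for the weights with the plastic neurons perturbed, we have
\begin{equation}\label{eq: run is true}
|\ip{\xi_j}{u_j(\tau^k)}|\le\ell\ \text{ for all } j\notin D(\tau^k)
\quad\Longrightarrow\quad F_{G+\rho\xi}(x_k)=Y_k.
\end{equation}
Indeed, under this condition the perturbed network passes through the states of $\tau^k$.

If the $\xi_j$ are independent standard normal vectors, then given $G$ the run has the law
$$
\nu_k(\tau)=\prod_{j\in D(\tau)}\Psi\big(\sigma_j(\tau)z_j(\tau)\big),\qquad\text{where } z_j(\tau):=\frac{\ip{g_j}{u_j(\tau)}}{\rho}\in[-\ell,\ell].
$$

For union bounds we index paths by strings. Order the plastic neurons layer by layer. For $b\in\{-1,1\}^t$, the \emph{coded path} $\tau(k,b)$ is the path of $x_k$ whose first $t$ forks output $b_1,b_2,\ldots$ and whose later forks, if any, output $\sign\ip{g_j}{u_j}$. Its state in layer $i$ depends only on $G_1,\ldots,G_i$.

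\begin{lemma}[Few forks]\label{lem: forks}
With overwhelming probability, every path of every $x_k$ is a coded path and has fewer than $t$ forks.
\end{lemma}

\begin{proof}
Fix $k$ and $b$. The input of a neuron along $\tau(k,b)$ is a unit vector determined by the earlier layers. So the number of forks is binomial with mean at most $Lm\cdot\ell\rho=\ell^4$. It is at least $t$ with probability at most $(e\ell^4/t)^t\le7^{-t}$. Take a union bound over the $K2^t$ pairs $(k,b)$. A path with at least $t$ forks agrees with some coded path up to its $t$-th fork, so no such path exists. A path with fewer than $t$ forks is coded.
\end{proof}

In the opposite direction, the law $\nu_k$ is spread over many endpoints.

\begin{lemma}[Few collisions]\label{lem: collisions}
Given $G$, let $\tau,\tau'$ be independent paths with law $\nu_k$. Then
$\P\{\tau_{L-r}=\pm\tau'_{L-r}\}\le e^{-c\ell^3}$,
where the probability is over both $G$ and the paths.
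\end{lemma}

\begin{proof}
Expose the weights and the two paths layer by layer. Given the current states $u,u'$, the $m$ pairs of outputs in the next layer are independent and identically distributed.

Suppose $u=u'$. A neuron satisfies $|\ip{g_j}{u}|\le\rho$ with probability at least $c\rho$, and then its two outputs differ with probability at least $2\Psi(1)\Psi(-1)$. They can differ only at a fork. Hence the next states are equal with probability at most $(1-c\rho)^m$ and opposite with probability at most $2^{-m}$.

Suppose $u\ne\pm u'$. Then $\|u\pm u'\|_2\ge2/\sqrt m$. By \eqref{eq: arcsin}, the signs of $\ip{g_j}u$ and $\ip{g_j}{u'}$ agree, and also differ, with probability at least $2/(\pi\sqrt m)$. A fork occurs with probability at most $2\ell\rho\le2/m$. So the two outputs agree, and also differ, with probability at least $1/(2\sqrt m)$. Hence the next states are equal or opposite with probability at most $2e^{-\sqrt m/2}$.

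If $\tau_{L-r}=\pm\tau'_{L-r}$, then either the paths never split, or at some layer equal states became opposite, or states with $u\ne\pm u'$ became equal or opposite. The total probability is at most
$(1-c\rho)^{Lm/2}+L\big(2^{-m}+2e^{-\sqrt m/2}\big)\le e^{-c\ell^3}$.
\end{proof}

\section{Enrichment}\label{s: enrichment}

The \emph{defect} of a finite family of unit vectors with Gram matrix $\Sigma$ is $\|\Sigma-I\|$. A random layer reduces the defect.

\begin{lemma}[One layer]\label{lem: one layer}
Consider $p$ unit vectors with defect $\Delta\le1/2$, and let $\e\in(0,1)$. With probability at least $1-2\cdot9^pe^{-cm\e^2}$, their images under a random layer have defect at most $\frac23\Delta+\e$.
\end{lemma}

\begin{proof}
The new Gram matrix is the average of $m$ independent copies of $ZZ^\tran$, where $Z$ is the vector of signs of an $N(0,\Sigma)$ vector.

\emph{Step 1. Expectation.} By \eqref{eq: arcsin}, the matrix $\E ZZ^\tran-I$ is obtained by applying $\mu$ to each entry of $\Sigma-I$. The Taylor coefficients of $\mu$ are nonnegative, and the operator norm is submultiplicative for entrywise products. Therefore $\|\E ZZ^\tran-I\|\le\mu(\Delta)\le\frac23\Delta$, where the last step uses convexity of $\mu$ on $[0,1]$ and $\mu(1/2)=1/3$.

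\emph{Step 2. Deviation.} The vector $Z$ is subgaussian, as observed in \cite{BK}. To see this, write $Z=\sign(B\gamma+\gamma'/\sqrt2)$, where $B=(\Sigma-I/2)^{1/2}$ has norm at most $1$ and $\gamma,\gamma'$ are independent standard normal vectors. Fix a unit vector $a$. Given $\gamma$, the coordinates of $Z$ are independent, and
$$
\E\big[\ip aZ\mid\gamma\big]=\sum_i a_i\erf\big((B\gamma)_i\big).
$$
This is an odd, $2$-Lipschitz function of $\gamma$. Hoeffding's lemma and Gaussian concentration give $\E e^{\lambda\ip aZ}\le e^{C\lambda^2}$ for all $\lambda$. Now apply Bernstein's inequality to $\ip aZ^2$ and take a union bound over a $1/4$-net of the sphere with at most $9^p$ points, as in \cite[Theorem~4.6.1]{Vbook}. The new Gram matrix is then within $\e$ of its mean with the stated probability.
\end{proof}

A \emph{transversal} in layer $i\ge r$ is a family of vectors $\tau(k,b_k)_i$ with distinct indices $k$ and arbitrary strings $b_k$. For $i<r$, it is a family of vectors $h_i(x_k)$ with distinct $k$.

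\begin{proposition}[Enrichment]\label{prop: enrichment}
With overwhelming probability, every transversal of size at most $s$ in the layers $r,\ldots,L-r$ has defect at most $\delta$.
\end{proposition}

\begin{proof}
Let $\Delta_i(p)$ be the largest defect of a transversal of size at most $p$ in layer $i$. Put $\e:=\delta/100$.

\emph{Step 1. Contraction.} We claim that with overwhelming probability, for all $i<L-r$ and $p\le s$,
\begin{equation}\label{eq: contraction}
\Delta_i(p)\le\tfrac12\quad\Longrightarrow\quad\Delta_{i+1}(p)\le\tfrac23\Delta_i(p)+4\e.
\end{equation}
Condition on $G_1,\ldots,G_i$. There are at most $(K2^t+1)^s\le e^{ts}$ transversals of size at most $s$ in layer $i$. Since $m\e^2\ge10^{-4}s\ell^5$, the conclusion of Lemma~\ref{lem: one layer} holds for all those with defect at most $1/2$, except with probability $2e^{ts}9^se^{-cm\e^2}\le e^{-s}$.

On a coded path, the state in layer $i+1$ differs from $m^{-1/2}\sign(G_{i+1}\tau_i)$ in at most $t$ coordinates. This changes the matrix of a transversal by at most $2\sqrt{st/m}\le\e$ in the Frobenius norm, and so changes its Gram matrix by at most $3\e$ in the operator norm. This proves \eqref{eq: contraction}. By iteration, $\Delta_i(p)\le1/2$ implies
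\begin{equation}\label{eq: iterated}
\Delta_{i+q}(p)\le\tfrac12(2/3)^q+12\e .
\end{equation}

\emph{Step 2. Doubling.} For even $p$ we have $\Delta_i(2p)\le4\Delta_i(p)$, a standard property of restricted isometry constants \cite{NT}. Indeed, split a transversal into four groups of size at most $p/2$. Each of the resulting $4\times4$ blocks of $\Sigma-I$ has norm at most $\Delta_i(p)$.

\emph{Step 3. Induction.} By Lemma~\ref{lem: repulsion} and \eqref{eq: separation}, $\Delta_{i_0}(2)\le1/2$ with overwhelming probability. If $\Delta_i(p)\le1/2$ for an even $p\le s$, then \eqref{eq: iterated} gives $\Delta_{i+4}(p)\le1/8$, and Step~2 gives $\Delta_{i+4}(2p)\le1/2$. So $\Delta_i(s)\le1/2$ for some $i\le i_0+4\log_2s\le C\ell$. By \eqref{eq: iterated} again, the defect is at most $\delta$ from layer $r$ on.
\end{proof}

As a consequence, no neuron is a fork for many data points.

\begin{lemma}[Load]\label{lem: load}
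With overwhelming probability, $\sum_{k=1}^K\nu_k\{\tau:\,j\in D(\tau)\}\le s/20$ for every $j\in\JJ$.
\end{lemma}

\begin{proof}
Let $j$ lie in layer $i+1$. Condition on $G_1,\ldots,G_i$, which determine the law of $\tau_i$ under each $\nu_k$. Draw $v_1,\ldots,v_K$ independently from these laws. By Lemma~\ref{lem: forks} and Proposition~\ref{prop: enrichment}, we may assume that for every outcome of this draw, any $s$ or fewer of the $v_k$ have defect at most $1/2$.

Let $N$ count the $k$ with $|\ip{g_j}{v_k}|\le\ell\rho$, and put $p:=s/32$. Given the $v_k$, the joint density of any $p$ of the variables $\ip{g_j}{v_k}$ is at most $1$. So by \eqref{eq: parameters},
$$
\P\{N\ge p\}\le\binom Kp(2\ell\rho)^p\le\Big(\frac{2eK\ell\rho}{p}\Big)^p\le e^{-p}.
$$
The sum in the lemma equals $\E[N\mid g_j]\le p+K\,\P\{N\ge p\mid g_j\}$. By Markov's inequality, it is at most $p+1\le s/20$ except with probability $Ke^{-p}$.
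\end{proof}

\section{Fairness}\label{s: fairness}

After some examples have been learned, the perturbation is no longer standard normal. A \emph{profile} is a family $\pi=(a_j,P_j)_{j\in\JJ}$ of vectors and orthogonal projections in $\R^m$. Under the law $\P_\pi$, the vectors $\xi_j$ are independent and $\xi_j\sim N(a_j,I-P_j)$. Let
$$
U_{kj}:=\{u_j(\tau):\ \tau\text{ is a path of }x_k\}
$$
be the set of inputs that $x_k$ can present to the neuron $j$. We call $\pi$ \emph{weak for $x_k$} if
$$
\|a_j\|_2\le W,\qquad|\ip{a_j}u|\le\kappa,\qquad\|P_ju\|_2^2\le\kappa\qquad\text{for all }j\in\JJ,\ u\in U_{kj}.
$$

\begin{proposition}[Uniform fairness]\label{prop: fairness}
With overwhelming probability, $G$ is such that for every $k$ and every profile $\pi$ that is weak for $x_k$,
$$
\P_\pi\{\tau^k=\tau\}\le2\nu_k(\tau)\ \text{ for all paths }\tau,\qquad\text{and}\qquad|\E_\pi Y_k|\le\eta:=W^{-9}.
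$$
\end{proposition}

The profile may depend on all of $G$, including the layers that define $T$.

\begin{proof}
Fix $k$, and work on the event $\mathcal A$ of Lemma~\ref{lem: forks}.

\emph{Step 1. Analytic continuation.} Fix a path $\tau$ and drop it from the notation $u_j,\sigma_j,z_j$. The run equals $\tau$ exactly when every fork of $\tau$ outputs $\sigma_j$ on the input $u_j$. So $\P_\pi\{\tau^k=\tau\}=p_\tau(\pi)$, where
$$
p_\tau(\pi):=\prod_{j\in D(\tau)}\Psi\Bigg(\sigma_j\,\frac{z_j+a_j^\tran u_j}{\sqrt{1-u_j^\tran P_ju_j}}\Bigg).
$$
Regard the entries of the $a_j$ and $P_j$ as independent complex variables. There are at most $Lm(m+m^2)<W^2$ of them. Since $\Psi$ is entire, $p_\tau$ is holomorphic in the domain
$$
\Omega_\tau:=\big\{|a_j^\tran u_j|<3\kappa\ \text{ and }\ |u_j^\tran P_ju_j|<3\kappa\ \text{ for all }j\in D(\tau)\big\}.
$$

In this domain the argument of the $j$-th factor is $z+h$, where $z=\sigma_jz_j\in[-\ell,\ell]$ and $|h|\le C\ell\kappa$. On the segment from $z$ to $z+h$ we have $|\Psi'|\le\Psi'(z)e^{\ell|h|+|h|^2}\le2\Psi'(z)$. The Mills ratio bound gives $\Psi'(z)\le C\ell\,\Psi(z)$. Hence $|\Psi(z+h)|\le(1+C\ell^2\kappa)\Psi(z)$. There are fewer than $t$ factors and $t\ell^2\kappa\le21/\ell$, so
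\begin{equation}\label{eq: bounded}
|p_\tau|\le2\nu_k(\tau)\quad\text{on }\Omega_\tau.
\end{equation}
Weak profiles lie in $\Omega_\tau$, which proves the first claim.

\emph{Step 2. Truncation.} Let $\sum_\beta c_\beta(\tau)\pi^\beta$ be the Taylor series of $p_\tau$ at the origin, where $\beta$ runs over multi-indices. The domain $\Omega_\tau$ contains the closed polydisc of radius $1/W$, because $\|u_j\|_1^2=m$ and $m/W<\kappa$. Cauchy's estimates and \eqref{eq: bounded} give
\begin{equation}\label{eq: coefficients}
|c_\beta(\tau)|\le2W^{|\beta|}\nu_k(\tau).
\end{equation}

Let $\pi$ be weak for $x_k$. Then $\omega\pi\in\Omega_\tau$ for all complex $\omega$ with $|\omega|\le e$. By Cauchy's estimate in the single variable $\omega$, the homogeneous part of degree $q$ of the series, evaluated at $\pi$, is at most $2e^{-q}\nu_k(\tau)$ in absolute value. So truncating the series at degree $d:=\lceil10\ell\rceil$ changes $p_\tau(\pi)$ by at most $2W^{-10}\nu_k(\tau)$.

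We have $\E_\pi Y_k=\sum_\tau p_\tau(\pi)T(\tau_{L-r})$, and all entries of $\pi$ are at most $W$ in absolute value. Therefore
\begin{equation}\label{eq: bias}
|\E_\pi Y_k|\le2W^{-10}+W^d\sum_{|\beta|\le d}|S_\beta|,\qquad\text{where }S_\beta:=\sum_\tau c_\beta(\tau)\,T(\tau_{L-r}).
\end{equation}
The right side does not depend on $\pi$.

\emph{Step 3. The coefficients are small.} This is the computation behind the leftover hash lemma \cite{ILL}. The paths, the coefficients $c_\beta(\tau)$ and the event $\mathcal A$ depend only on $G_1,\ldots,G_{L-r}$, so they are independent of $T$. Expand $S_\beta^2$ and average over $T$ first. By \eqref{eq: coefficients} and Lemmas~\ref{lem: decay} and \ref{lem: collisions}, for $|\beta|\le d$,
$$
\E\one_{\mathcal A}S_\beta^2\le4W^{2d}\,\E\sum_{\tau,\tau'}\nu_k(\tau)\nu_k(\tau')\Big(\one_{\{\tau_{L-r}=\pm\tau'_{L-r}\}}+e^{-c\ell^3}\Big)\le8W^{2d}e^{-c\ell^3}.
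$$
There are at most $W^{2d}$ such multi-indices. So the last term in \eqref{eq: bias}, restricted to $\mathcal A$, has expectation at most $3W^{4d}e^{-c\ell^3/2}$. Since $W^{4d}\le e^{C\ell^2}$, Markov's inequality shows that this term is at most $W^{-10}$ with overwhelming probability. A union bound over $k$ finishes the proof.
\end{proof}

\section{Memorization}\label{s: memorization}

Call $G$ \emph{good} if the conclusions of Lemmas~\ref{lem: forks} and \ref{lem: load} and Propositions~\ref{prop: enrichment} and \ref{prop: fairness} hold. This event has overwhelming probability and does not involve the labels. In this section we fix a good $G$ and arbitrary labels $y$. The symbols $\P$ and $\E$ refer to independent standard normal vectors $\xi_j$.

\subsection{Exposing the runs}
Perform the runs of $x_1,x_2,\ldots$ in turn. At each fork $j$ with input $u$, \emph{inspect} the value $\ip{\xi_j}u$. Let $\FF_k$ be the $\sigma$-algebra generated by the values inspected in the first $k$ runs. It determines these runs and their labels. Let $N_j^k$ be the number of inspections of neuron $j$ in these runs, let $P_j^k$ be the orthogonal projection onto the span of its inspected inputs, and put $a_j^k:=P_j^k\xi_j$.

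Each inspection reveals a linear functional of a Gaussian vector, and the functional is determined by the earlier inspections. By induction on the number of inspections,
\begin{equation}\label{eq: conditional law}
\text{the law of $\xi$ given $\FF_k$ is $\P_{\pi^k}$,}\qquad\text{where }\pi^k:=(a_j^k,P_j^k)_{j\in\JJ}.
\end{equation}

We call the time $k\in\{0,\ldots,K\}$ \emph{safe} if for every $j\in\JJ$:
\begin{enumerate}[\quad (a)]
\item $N_j^k<s$;
\item $\|a_j^k\|_2\le\sqrt m$;
\item $|\ip{a_j^k}u|\le\kappa/2$ for all $u\in U_{k'j}$ and all $k'>k$.
\end{enumerate}
Time $0$ is safe. Let $\Safe_k\in\FF_k$ be the event that the times $0,\ldots,k$ are all safe. Put $\lambda_0:=\kappa/(6\delta)=\ell^{12}/6$.

\begin{lemma}[Safe profiles are weak]\label{lem: safe}
If $N_j^k<s$, then $\|P_j^ku\|_2\le2\delta$ for all $u\in U_{k'j}$ with $k'>k$.

If the time $k-1$ is safe, then $\pi^{k-1}$ is weak for $x_k$. It remains so if, for one neuron $j$, we add $\lambda(I-P_j^{k-1})v$ to $a_j^{k-1}$, where $|\lambda|\le\lambda_0$ and $v\in U_{k'j}$ for some $k'\ne k$.
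\end{lemma}

\begin{proof}
Let $A$ be the matrix whose columns are the inspected inputs of $j$. Each run inspects $j$ at most once, so these columns and $u$ form a transversal of size at most $s$. By Proposition~\ref{prop: enrichment}, $\|A^\tran u\|_2\le\delta$ and $A^\tran A\succeq(1-\delta)I$. Thus
$\|P_j^ku\|_2^2=u^\tran A(A^\tran A)^{-1}A^\tran u\le4\delta^2$.

Now let the time $k-1$ be safe, and let $u\in U_{kj}$. The first part gives $\|P_j^{k-1}u\|_2^2\le4\delta^2\le\kappa$. Since $u$ and $v$ form a transversal,
$$
|\ip{(I-P_j^{k-1})v}{u}|\le|\ip vu|+\|P_j^{k-1}u\|_2\le3\delta.
$$
So the added vector changes $\ip{a_j^{k-1}}u$ by at most $3\delta\lambda_0=\kappa/2$. Also $\sqrt m+\lambda_0\le W$. Conditions (b) and (c) now give the claim.
\end{proof}

\subsection{Forcing the labels}
We condition on the labels one at a time, for as long as it is safe. Define
$$
Z_k:=\frac{\one_{\{Y_k=y_k\}}}{\P\{Y_k=y_k\mid\FF_{k-1}\}}\ \text{ on }\Safe_{k-1},\qquad Z_k:=1\ \text{ otherwise}.
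$$
By \eqref{eq: conditional law}, Lemma~\ref{lem: safe} and Proposition~\ref{prop: fairness}, the denominator is within $\eta/2$ of $1/2$. Thus $Z_k$ is $\FF_k$-measurable, $\E[Z_k\mid\FF_{k-1}]=1$ and $Z_k\le2/(1-\eta)$. So $d\Q:=Z_1\cdots Z_K\,d\P$ is a probability measure, and
\begin{equation}\label{eq: density}
\Q\le(1-\eta)^{-K}\,2^K\,\P.
\end{equation}
For an $\FF_k$-measurable $f\ge0$ we have $\E_\Q[f\mid\FF_{k-1}]=\E[fZ_k\mid\FF_{k-1}]$. Given $\FF_K$, the measures $\Q$ and $\P$ coincide.

The next lemma is the key step. It says that forcing one label hardly changes the exponential moments of the perturbation in the directions used by any other data point.

\begin{lemma}[Exponential moments]\label{lem: martingale}
Let $j\in\JJ$, $v\in U_{k'j}$ and $|\lambda|\le\lambda_0$. Define
$$
M_k:=\E\big[e^{\lambda\ip{\xi_j}v-\lambda^2/2}\mid\FF_k\big]=\exp\Big(\lambda\ip{a_j^k}v-\frac{\lambda^2}2\|P_j^kv\|_2^2\Big).
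$$
Then $\E_\Q[M_k\mid\FF_{k-1}]\le(1+3\eta)M_{k-1}$ for every $k\ne k'$.
\end{lemma}

\begin{proof}
Outside $\Safe_{k-1}$ we have $Z_k=1$, and the left side equals $M_{k-1}$. On $\Safe_{k-1}$, since $Y_k$ is $\FF_k$-measurable,
$$
\E_\Q[M_k\mid\FF_{k-1}]=\frac{\E\big[e^{\lambda\ip{\xi_j}v-\lambda^2/2}\,\one_{\{Y_k=y_k\}}\mid\FF_{k-1}\big]}{\P\{Y_k=y_k\mid\FF_{k-1}\}}.
$$
Multiplying the law $N(a,I-P)$ by $e^{\lambda\ip{\cdot}v}$ and normalizing shifts its mean by $\lambda(I-P)v$ and leaves its covariance unchanged. So the right side equals
$$
M_{k-1}\,\frac{\P_{\pi'}\{Y_k=y_k\}}{\P_{\pi^{k-1}}\{Y_k=y_k\}},
$$
where $\pi'$ is the shifted profile of Lemma~\ref{lem: safe}. Both profiles are weak for $x_k$. By Proposition~\ref{prop: fairness}, the ratio is at most $(1+\eta)/(1-\eta)\le1+3\eta$.
\end{proof}

\begin{proposition}[Memorization]\label{prop: memorization}
With overwhelming $\Q$-probability, all times are safe, $F_{G+\rho\xi}(x_k)=y_k$ for all $k$, and $\|\xi_j\|_2\le3\sqrt m$ for all $j\in\JJ$.
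\end{proposition}

\begin{proof}
Steps 1--3 rule out the three ways in which a first unsafe time can occur. Note that $(1+3\eta)^K\le2$.

\emph{Step 1. Condition (a).} Let $N_j$ count the $k$ for which $\Safe_{k-1}$ holds and $j\in D(\tau^k)$. By Proposition~\ref{prop: fairness} and the bound on $Z_k$, the $\Q$-probability that $k$ is counted, given $\FF_{k-1}$, is at most $5\nu_k\{\tau:\,j\in D(\tau)\}$. By Lemma~\ref{lem: load},
$$
\E_\Q e^{N_j}\le\exp\big(5(e-1)s/20\big)\le e^{s/2}.
$$
So $\Q\{N_j\ge s\}\le e^{-s/2}$. Thus, with overwhelming probability, (a) holds at all times up to and including the first unsafe one.

\emph{Step 2. Condition (b).} The increments $a_j^k-a_j^{k-1}$ are mutually orthogonal, and they vanish unless $j$ is inspected. Given $\FF_{k-1}$, the input of $j$ in the $k$-th run depends only on the earlier layers, so it is independent of $\xi_j$ under $\P$. Given also this input, the norm of the increment is either zero or the absolute value of a standard normal variable. Since $Z_k\le3$, this norm exceeds $\ell$ with $\Q$-probability at most $6e^{-\ell^2/2}$. If this never happens, then (a) implies $\|a_j^k\|_2^2\le s\ell^2\le m$.

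\em{Step 3. Condition (c).} \normalfont Fix $j$, $k<k'$ and $v\in U_{k'j}$. Apply Lemma~\ref{lem: martingale} with $\lambda=\pm\lambda_0$. Since $M_0=1$, it gives $\E_\Q M_k\le2$. Suppose $N_j^k<s$ and $|\ip{a_j^k}v|>\kappa/2$. Then $\|P_j^kv\|_2\le2\delta$ by Lemma~\ref{lem: safe}, and for one of the two signs of $\lambda$,
$$
M_k\ge\exp\big(\lambda_0\kappa/2-2\lambda_0^2\delta^2\big)\ge\exp\big(\ell^5/12-1\big).
$$
By Markov's inequality, this has $\Q$-probability at most $Ce^{-\ell^5/12}$. Since $|U_{k'j}|\le2^t\le e^{C\ell^4}$, we can take a union bound over $j,k,k',v$.

Together, Steps 1--3 show that $\Safe_K$ has overwhelming $\Q$-probability. On this event $Y_k=y_k$ for all $k$, $\Q$-almost surely.

\emph{Step 4. Nothing is forgotten.} Fix $j$ and $k'$, and condition on $\FF_{k'}$. This determines $v:=u_j(\tau^{k'})\in U_{k'j}$. Suppose that $\Safe_{k'-1}$ holds and $j\notin D(\tau^{k'})$. Then $a_j^{k'}=a_j^{k'-1}$, so $|\ip{a_j^{k'}}v|\le\kappa/2$ by (c). For $\lambda=\pm\ell$ this gives $M_{k'}\le2$. Applying Lemma~\ref{lem: martingale} for $k=k'+1,\ldots,K$, we get
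$$
\E_\Q\big[e^{\lambda\ip{\xi_j}v-\ell^2/2}\mid\FF_{k'}\big]=\E_\Q[M_K\mid\FF_{k'}]\le4.
$$
So $|\ip{\xi_j}v|>\ell$ with conditional probability at most $8e^{-\ell^2/2}$. Take a union bound over $j$ and $k'$. By \eqref{eq: run is true}, with overwhelming probability $F_{G+\rho\xi}(x_{k'})=Y_{k'}=y_{k'}$ for all $k'$.

\emph{Step 5. Norms.} Given $\FF_K$, the vector $\xi_j-a_j^K$ is standard normal in a subspace of $\R^m$. Its norm exceeds $2\sqrt m$ with probability at most $e^{-m/2}$. Combine this with (b).
\end{proof}

\section{Assembly}\label{s: assembly}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
By \eqref{eq: density} and Proposition~\ref{prop: memorization}, for every good $G$ and every $y$,
\begin{equation}\label{eq: good G}
\P\big\{F_{G+\rho\xi}(x_k)=y_k\text{ for all }k\mid G\big\}\ge(1-\eta)^K\big(1-e^{-c\ell^2}\big)2^{-K}\ge\big(1-W^{-2}\big)2^{-K}.
\end{equation}
Multiplying a weight vector by a positive number does not change the network's function. So $F_{G+\rho\xi}$ has the same law as $F_G$, and averaging \eqref{eq: good G} over $G$ gives \eqref{eq: global}.

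To prove \eqref{eq: local}, let $\xi$ be the plastic part of $\Xi$. Let $G'$ equal $G$ in the plastic layers and $(G+\rho\Xi)/\sqrt{1+\rho^2}$ in the others. Then $G'$ is standard Gaussian, $\xi$ is independent of $(G,G')$, and $F_{G+\rho\Xi}=F_{G'+\rho\xi}$. By Markov's inequality, with probability at least $1-1/W$ we have $\P\{G'\text{ is good}\mid G\}\ge1-W^{-2}$. For such $G$ and every $y$, inequality \eqref{eq: good G} applied to $G'$ bounds the left side of \eqref{eq: local} below by $(1-W^{-2})^22^{-K}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: adaptive}]
We use Patarin's transcript argument \cite{Patarin}. We may assume that $K\le|\mathcal X|$ and that the algorithm is deterministic and makes exactly $K$ distinct queries. A string of answers $y$ then determines the queries $x_1(y),\ldots,x_K(y)$. The algorithm receives these answers from $F_G$ exactly when $F_G(x_k(y))=y_k$ for all $k$. By \eqref{eq: global}, this has probability at least $(1-1/W)2^{-K}$. For a uniformly random function it has probability $2^{-K}$. So the two laws of the answers are within $1/W$ in total variation.
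\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: training}]
\emph{Step 1. An idealized rule.} Fix a good $G$ and labels $y$. Modify the rule of Section~\ref{s: rule} as follows: it evaluates the run of $x_k$ in place of the perturbed network, it never gives up, and after the first unsafe time it accepts every first attempt.

Changing $\xi_j$ in $E_j^\perp$ does not change any inspected value. So by \eqref{eq: conditional law}, the attempts for the $k$-th example are independent samples from $\P_{\pi^{k-1}}$. The accepted one has density $Z_k$ with respect to this law. By induction on $k$, the final perturbation has the law $\Q$.

\emph{Step 2. Comparison with the actual rule.} Run both rules with the same random numbers. They coincide provided that all times are safe, no example needs more than $\ell^2$ attempts, and the condition in \eqref{eq: run is true} holds in every attempt.

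On $\Safe_{k-1}$, an attempt for the $k$-th example fails with probability at most $2/3$. Moreover, given the input $u$ of a neuron $j$, the variable $\ip{\xi_j}u$ is normal with mean at most $1$ in absolute value and variance at most $1$. So an attempt violates the condition in \eqref{eq: run is true} with probability at most $2Lm\,e^{-(\ell-1)^2/2}$. By a union bound and Proposition~\ref{prop: memorization}, the two rules coincide with overwhelming probability. The same proposition now gives (i).

\emph{Step 3. Random labels.} Let $y$ be uniform. Let $\mathbb A$ be the law of $(y,G,\xi)$ under the idealized rule, restricted to the event that $G$ is good and $F_{G+\rho\xi}$ fits $y$. Its total mass is at least $1-e^{-c\ell^2}$. Let $\mathbb B$ be the law of $\big((F_{G+\rho\xi}(x_k))_{k\le K},G,\xi\big)$ for a standard normal $\xi$ independent of $G$.

Each $y$ has probability $2^{-K}$, so \eqref{eq: density} gives $(1-\eta)^K\mathbb A\le\mathbb B$. Together with Step~2, this shows that the law of $(y,G,\xi)$ under the actual rule is within $K\eta+e^{-c\ell^2}\le1/W$ of $\mathbb B$ in total variation. Under $\mathbb B$, the rescaled weights $\widehat G$ are standard Gaussian and the labels equal $F_{\widehat G}(x_k)$. This proves (ii).
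\end{proof}

\end{document}
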